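# Too Many Clocks: A Sharp Threshold for Group-wise Decaying Step Sizes in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

With a single group, online conformal prediction with step size $t^{-a}$, $a\in(0,1)$, attains long-run coverage on every data stream. With overlapping groups, the natural analogue gives each group the step size $N^{-a}$, where $N$ counts that group's own appearances. Lyu & Cheung (2026) test this rule as a baseline. We ask whether it keeps the coverage guarantee, and show that with $m$ groups the critical exponent is $a=(2+o(1))/m$. Below it, coverage converges to the target on every stream in which all groups have positive frequency. Above it, there is a fixed feature sequence of this kind on which, even with i.i.d. scores, almost surely one group eventually receives only empty prediction sets. At the customary value $a=0.6$, twenty-four groups suffice. Normalizing the threshold does not help. Finally, we repair the rule by clipping each parameter and carrying over the excess. The repaired algorithm recovers the single-group coverage rate in every group that is not extremely rare, and its parameters converge almost surely on i.i.d. data.

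## 1. Introduction

Online conformal prediction turns the outputs of a black-box model into prediction sets without any assumption on how the data are generated. In round $t$, the learner outputs all labels whose non-conformity score is at most a threshold $q_t$. It then observes the score $S_t\in[0,1]$ of the true label and updates

$$q_{t+1}=q_t+\eta_t\big(\mathbf 1\{S_t>q_t\}-\delta\big),$$

where $\delta$ is the target miscoverage level. A constant step size $\eta_t$ makes the threshold fluctuate forever. Angelopoulos et al. (2024) show that $\eta_t=t^{-a}$ with $a\in(1/2,1)$ removes this defect. The empirical coverage is within $O(T^{a-1})$ of $1-\delta$ on every stream, and on i.i.d. data $q_t$ converges to the population quantile whenever that quantile is unique.

In many applications, coverage is required within each of several overlapping groups. Group conditional adaptive conformal inference (GCACI) keeps one parameter per group and sums the parameters of the active groups (Ramalingam et al., 2025). Normalized-GCACI averages them instead (Lyu & Cheung, 2026). A step size that decays with the global time $t$ leaves a late or rare group almost unable to learn. It is therefore natural to give each group its own *clock*, which counts only the rounds in which that group appears.

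Lyu & Cheung (2026) include this rule in an ablation, with $a=0.6$ and 100 groups, under the name GCACI-decay-groupwise. They do not analyze it. Each group performs exactly the update that is valid for a single group, which suggests the following question: *does coverage survive when every group runs on its own clock?*

### 1.1. Main Contributions

**A Sharp Threshold.** Suppose that all $m$ groups have positive frequency. Coverage is guaranteed when $a<2/(m+1)$, and it can fail when $a\ge(2+o(1))/m$. Hence no polynomial decay is safe for every number of groups. With a common clock, by contrast, every $a\in(0,1)$ is safe for every $m$ (Angelopoulos et al., 2025).

**Total Failure with Benign Scores.** Our counterexample fixes the features in advance and draws the scores i.i.d., so one constant threshold would be correct for all groups. Nevertheless, almost surely the coverage of one group tends to $0$ and that of another tends to $1$. For every $a\ge1/2$, this needs at most 32 groups, with at most four active in any round.

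**Algorithm Design.** We propose *Carry-GCACI*, which agrees with the normalized group-wise rule until a parameter reaches a preset bound. A group that appears $N$ times has coverage error $O(N^{a-1}+N^{-1/2}\log(mT))$ on every stream. For $a>1/2$ and groups of positive frequency, this is $O(T^{-(1-a)})$, which improves on the known bound $O(T^{-(1-a)/2})$ for GCACI with decaying steps. The algorithm also has sublinear regret and converges on i.i.d. data.

Our results are theoretical. Limitations and open questions are collected in Appendix A.

### 1.2. Related Works

Adaptive conformal inference is due to Gibbs & Candès (2021). Its group-wise extension is analyzed by Ramalingam et al. (2025) and Angelopoulos et al. (2025), and the latter also treat decaying steps with a common clock. Areces et al. (2025) combine adversarial marginal coverage with conditional coverage on stochastic data. MVP (Bastani et al., 2022) and POGO (Bharti et al., 2026) obtain group-wise rates $\tilde O(N^{-1/2})$ by other updates, MVP under a smoothness condition. That rate is faster than the one decaying steps aim for, but we know of no convergence guarantee for their thresholds. The exponential term in our algorithm is borrowed from the potential of MVP, and it plays the role of the error integrator of Angelopoulos et al. (2023). We are not aware of an earlier analysis of coverage under group-wise clocks.

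Per-coordinate clocks are standard in asynchronous stochastic approximation (Borkar, 1998). For $a=\delta=1/2$, the unnormalized rule is an instance of diagonal AdaGrad (Duchi et al., 2011). Adaptive steps are known to misbehave on unbounded domains in other settings (Orabona & Pál, 2018; Besançon & Le, 2026). Our sufficient condition follows the usual variable-metric argument (Combettes & Vũ, 2013; Liu et al., 2023), which loses one factor per coordinate. Our main work is to show that binary groups and i.i.d. scores realize almost all of this loss. The probabilistic step is in the spirit of Pemantle (1990), although we prove it directly.

**Notation.** We identify a set of indices with its indicator vector, and $\|\cdot\|$ denotes the maximum norm. We write $x_+=\max\{x,0\}$ and $\underline\delta=\min\{\delta,1-\delta\}$. The notation $\tilde O(\cdot)$ hides logarithmic factors.

## 2. Model

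We use the model of Lyu & Cheung (2026). There are $m$ groups $G(0),\dots,G(m-1)\subseteq\mathcal X$, with $G(0)=\mathcal X$, and a miscoverage level $\delta\in(0,1)$. Round $t$ proceeds as follows:

1. The learner observes a feature $X_t$ and its *pattern* $g_t=\{i:X_t\in G(i)\}$.
2. The learner selects a threshold $q_t$.
3. The score $S_t\in[0,1]$ is revealed, and the label is covered if $S_t\le q_t$.

The prediction set is empty if $q_t<0$, and it is the whole label space if $q_t\ge1$. Any sequence of patterns containing $0$ can be realized by taking the features to be the patterns themselves.

Let $e_t=\mathbf 1\{S_t>q_t\}-\delta$. The *clock* and the *coverage error* of group $i$ are

$$N_T(i)=\sum_{t\le T}g_t(i),\qquad \mathrm{Err}_T(i)=\frac1{N_T(i)}\Big|\sum_{t\le T}e_tg_t(i)\Big|.$$

A stream is *balanced* if $\liminf_T N_T(i)/T>0$ for every $i$. Since $e_t>0$ implies $q_t<1$, and $e_t<0$ implies $q_t\ge0$, we always have

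$$e_tq_t\le1.\tag{1}$$

## 3. Algorithm: GCACI with Group-wise Decay

Algorithm 1 states the rule under study. The choice $\nu(g)=1$ gives GCACI-decay-groupwise, and $\nu(g)=|g|$ gives its normalized version. All results of this section hold for both choices and for every $\delta$.

> **Algorithm 1** GCACI with group-wise decay
>
> **Input:** $\delta\in(0,1)$, $a\in(0,1)$. **Initialize:** $\theta_1=0$.
>
> **For** $t=1,2,\dots$:
> 1. Receive $g_t$ and set $q_t=\langle\theta_t,g_t\rangle/\nu(g_t)$.
> 2. Receive $S_t$. For $i\in g_t$, set $\theta_{t+1}(i)=\theta_t(i)+N_t(i)^{-a}e_t$. Leave the other coordinates unchanged.

**Theorem 3.1.** *On every balanced stream, Algorithm 1 satisfies*

$$\mathrm{Err}_T(i)=\tilde O\big(T^{(a+\max\{1,am\})/2-1}\big)\quad\text{for all } i,$$

*with a constant depending on the stream. In particular, all coverage errors vanish if $a<2/(m+1)$.*

The theorem is proved in Appendix B. One might expect the factor $m$ in the exponent to be an artifact of the proof. Our main result shows that it is not.

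**Theorem 3.2.** *There is a function $\bar m$ with*

$$\bar m(a)\le4\lceil6/a\rceil-16\ \text{ for all }a\in(0,1),\qquad \bar m(a)\le\frac{2+O(1/\log(1/a))}{a}\ \text{ as }a\to0,$$

*such that for every $m\ge\bar m(a)$ there is a deterministic balanced sequence of patterns with the following property.*

*Let the scores be i.i.d. with any density that is bounded away from zero on $[0,1]$. Then almost surely there are two groups such that, from some round on, Algorithm 1 outputs the empty set in every round of the first and the whole label space in every round of the second.*

*If $m\ge4\lceil6/a\rceil-16$, every pattern can be taken to contain at most four groups, including $G(0)$.*

**Corollary 3.3.** *Fix $\zeta>0$ and let $m$ be large enough. Algorithm 1 attains group-wise coverage on all balanced streams if $a\le(2-\zeta)/m$. It fails to do so if $(2+\zeta)/m\le a<1$.*

The first claim is Theorem 3.1. For the second, use the second bound on $\bar m(a)$ when $a$ is below a constant depending on $\zeta$, and the first bound otherwise.

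The intuition for Theorem 3.2 is as follows. Call $N_t(i)^a$ the *mass* of group $i$. When $\theta$ is large, repeating a pattern $g$ quickly drives $\langle\theta,g\rangle$ to nearly zero, and the light coordinates absorb most of the change. A light coordinate that is presented with two heavy ones thus becomes minus their sum. Moreover, two coordinates with opposite values can be presented together for a long time, which makes them heavy without moving them. Alternating these operations amplifies $\theta$. Coverage fails if this growth outpaces $t^{1-a}$, the order of the total distance that a parameter can travel by time $t$.

We formalize this by a finite linear object. A *schedule* on $p$ indices consists of a ratio $\lambda>1$ and a list of *blocks* $(g^1,\tau_1),\dots,(g^J,\tau_J)$. Each $g^j$ is a nonempty set of indices, and $\tau_j\ge0$ is its *length*. The initial clock vector and the clock vector before block $j$ are

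$$n=\frac1{\lambda-1}\sum_{j}\tau_jg^j,\qquad n^j=n+\sum_{l<j}\tau_lg^l .$$

We require all entries of $n$ to be positive. One pass through the schedule multiplies every clock by $\lambda$. Block $j$ acts on $\mathbb R^p$ by the projection

$$P_j=I-w^j(g^j)^\top,\qquad w^j(i)=\frac{g^j(i)\,n^j(i)^{-a}}{\sum_{l\in g^j}n^j(l)^{-a}}.$$

The schedule is a *pump* if $A=P_J\cdots P_1$ has an eigenvalue of modulus greater than $\lambda^{1-a}$.

**Lemma 3.4.** *For every $a\in(0,1)$, there is a pump on $4\lceil6/a\rceil-20$ indices whose blocks contain at most three indices each. As $a\to0$, there is a pump on $(2+O(1/\log(1/a)))/a$ indices.*

**Lemma 3.5.** *If there is a pump on $p$ indices, then a sequence with the property in Theorem 3.2 exists for $m=p+4$. Each of its patterns consists of $0$ together with either a block of the pump or at most two other groups.*

Both lemmas are proved in Appendix C. Adding an index that appears only in its own singleton block, of positive length, preserves a pump. The two lemmas therefore imply Theorem 3.2.

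## 4. Algorithm: Carry-GCACI

The failure arises because a large parameter can gain mass. Projecting onto a box prevents this, but it discards coverage errors. Algorithm 2 stores the discarded amount in a *carry* $c_t(i)$ and feeds it back into the threshold.

> **Algorithm 2** Carry-GCACI
>
> **Input:** $\delta\in(0,1)$, $a\in[1/2,1)$, $W\ge1$. **Initialize:** $\theta_1=c_1=0$.
>
> **For** $t=1,2,\dots$:
> 1. Receive $g_t$ and set
> $$q_t=\frac1{|g_t|}\sum_{i\in g_t}\Big(\theta_t(i)+\sinh\frac{c_t(i)}{\sqrt{N_t(i)}}\Big).$$
> 2. Receive $S_t$. For $i\in g_t$, let $z=N_t(i)^a\theta_t(i)+c_t(i)+e_t$ and set
> $$\theta_{t+1}(i)=\mathrm{clip}_{[-W,W]}\big(z/N_t(i)^a\big),\qquad c_{t+1}(i)=z-N_t(i)^a\theta_{t+1}(i).$$
> Leave the other coordinates unchanged.

Let $\varphi(q,S)=(1-\delta)(S-q)_++\delta(q-S)_+$ be the pinball loss. Define $L_t(\theta)=|g_t|\,\varphi(\langle\theta,g_t\rangle/|g_t|,S_t)$, which is the loss whose subgradient the normalized update follows.

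**Theorem 4.1.** *Algorithm 2 has the following guarantees.*

*(i) On every stream, for every $T$ and every group with $N_T(i)\ge1$,*

$$\mathrm{Err}_T(i)\le\frac{2W}{N_T(i)^{1-a}}+\frac{\log(22W^2mT)}{\sqrt{N_T(i)}}.$$

*(ii) On every stream, for every $\theta^*$ with $\|\theta^*\|\le W$,*

$$\sum_{t\le T}\big(|g_t|\,\varphi(q_t,S_t)-L_t(\theta^*)\big)\le\sum_i\Big(2W^2N_T(i)^a+16\sqrt{N_T(i)}\Big).$$

*(iii) Suppose that $a>1/2$, that the pairs $(X_t,S_t)$ are i.i.d., and that $\mathcal L=\mathbb E L_1$ has a unique minimizer $\theta^*$ over $\mathbb R^m$, with $\|\theta^*\|<W$. Then almost surely $\theta_t\to\theta^*$, and $c_t=0$ for all large $t$.*

The theorem is proved in Appendix D. The first term in (i) is the single-group rate of Angelopoulos et al. (2024), evaluated at the group's own sample size. For $a>1/2$, it dominates as soon as $N_T(i)$ exceeds a power of $\log(mT)$. Parts (i) and (iii) thus extend both single-group guarantees to any number of overlapping groups. When the scores are continuous given the features, the first-order condition for $\theta^*$ says that the limiting sets have coverage exactly $1-\delta$ in every group.

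## A. Concluding Remarks

Giving each group its own decaying step size can destroy group-wise coverage. The critical exponent is asymptotically $2/m$, and clipping with a carry restores the guarantee.

Two limitations remain. First, the threshold is sharp only as $m\to\infty$. At $a=0.6$, the least number of groups that permits failure on a balanced stream lies between 3 and 24. Second, the counterexample is asymptotic, and the horizon at which it takes hold may be very long. It uses group frequencies that change over ever longer periods, so we do not claim that it explains the experiments of Lyu & Cheung (2026). It would also be interesting to characterize the group structures that admit no pump.

## B. Proof for Theorem 3.1

Let $V_t=\sum_iN_{t-1}(i)^a\theta_t(i)^2$ and $\Pi_t=\prod_iN_t(i)^a$. Once all groups have appeared, the update and (1) give

$$V_{t+1}=\sum_iN_t(i)^a\theta_t(i)^2+2\nu(g_t)e_tq_t+e_t^2\sum_{i\in g_t}N_t(i)^{-a}\le\frac{\Pi_t}{\Pi_{t-1}}V_t+3m.$$

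On a balanced stream, $\Pi_t=\Theta(t^{am})$. Dividing by $\Pi_t$ and summing yields $V_{T+1}=\tilde O(T^{\max\{1,am\}})$. Hence

$$\max_{t\le T+1}\|\theta_t\|=\tilde O\big(T^{(\max\{1,am\}-a)/2}\big).$$

As in Angelopoulos et al. (2024), summation by parts gives

$$\Big|\sum_{t\le T}N_t(i)^a\big(\theta_{t+1}(i)-\theta_t(i)\big)\Big|\le2N_T(i)^a\max_{t\le T+1}|\theta_t(i)|.\tag{2}$$

The left side equals $N_T(i)\,\mathrm{Err}_T(i)$, and the theorem follows. ∎

## C. Proof for Theorem 3.2

### C.1. Proof for Lemma 3.4

To *reset* an index $i$ is to use the block $(\{i\},0)$, which sets coordinate $i$ to zero. The mass of an index is its clock raised to the power $a$.

**The small pump.** Let $d=\lceil6/a\rceil-5\ge2$, $\beta=2^{1/(2-2a)}$ and $\lambda=\beta^d$. Take $d$ registers of four indices each. In stage $j=1,\dots,d$, the *target* $(l_1,l_2,l_3,l_4)$ is register $j$. The *source* $(i_1,i_2,i_3,i_4)$ is register $j-1$, or register $d$ if $j=1$. The stage consists of:

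1. the blocks $\{i_1,i_2,l_3\}$, $\{i_1,i_2,l_4\}$, $\{i_3,i_4,l_1\}$, $\{i_3,i_4,l_2\}$, each of length $0$;
2. the blocks $\{l_1,l_3\}$ and $\{l_2,l_4\}$, each of length $(\lambda-1)\beta^{j-1}$;
3. resets of the four source indices.

Register $j$ has initial clock $\beta^{j-1}$. In step 1 of every stage, the source clocks are therefore $\beta^{d-1}$ times the target clocks. The mass ratio is $\mu=\beta^{a(d-1)}\ge8$, so the target index has weight $\omega=\mu/(\mu+2)\ge4/5$. If the source pair has sum $\sigma$ and the target coordinate is zero, the block sets the target coordinate to $-\omega\sigma$ and leaves the pair with sum $\omega\sigma$.

Suppose that the source holds $(\omega,\omega^2,-\omega,-\omega^2)$ and all other coordinates are zero. After step 1, the target holds $\omega+\omega^2$ times this vector. Step 2 changes nothing, and step 3 clears the source. Thus $A$ has the eigenvalue

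$$(\omega+\omega^2)^d\ge1.44^d>2^{d/2}=\lambda^{1-a}.$$

This pump has $4d=4\lceil6/a\rceil-20$ indices.

**The efficient pump.** Let $a$ be small, and put

$$r=\lceil a^{-1/3}\rceil,\qquad\lambda=r^{2/a},\qquad d=1+\Big\lceil\frac{(2/a)\log r+\log4}{\log(r/8)}\Big\rceil.$$

Then $d=(2+O(1/\log(1/a)))/a$ and $d^a\le2$. Take $d$ *main* indices $1,\dots,d$, a set $H$ of $2r^2$ *holders*, and a set $F$ of $r$ *copiers*. Stage $j=1,\dots,d$ consists of:

1. the block $(\{j\}\cup H,\lambda-1)$, followed by resets of all holders;
2. if $j<d$, the blocks $(\{j,l\},0)$ for all $l\in F$, then $(F\cup\{j+1\},0)$, then resets of all copiers; if $j=d$, the single block $(\{d,1\},0)$;
3. a reset of $j$.

After the last stage, append the block $(\{l\},(\lambda-1)\sqrt\lambda)$ for every $l\in F$.

A main index has mass $1$ before its own stage, and mass $r^2$ after step 1 of that stage. During the stages, copiers have mass $r$, and holders have mass at most $(d\lambda)^a\le2r^2$.

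Suppose that stage $j$ starts with a value $x>0$ at index $j$ and zeros elsewhere. In step 1, index $j$ has weight at most $1/2$, so it retains a value $x'\ge x/2$.

Let $j<d$. Each block $\{j,l\}$ multiplies coordinate $j$ by $r/(r+1)$ and gives $l$ the opposite value. The copiers therefore have sum

$$-x'\sum_{s=1}^r\Big(\frac r{r+1}\Big)^s=-x'r\Big(1-\Big(\frac r{r+1}\Big)^r\Big)\le-\frac{x'r}2.$$

Index $j+1$ has weight $1/2$ in the next block. The stage thus ends with a value at least $rx/8$ at index $j+1$ and zeros elsewhere. Stage $d$ ends with $-x'/2$ at index $1$ and zeros elsewhere.

Hence the first coordinate vector is an eigenvector of $A$, with an eigenvalue of modulus at least

$$\tfrac14(r/8)^{d-1}\ge r^{2/a}>\lambda^{1-a}.$$

The number of indices is $d+r+2r^2=d+O(a^{-2/3})$. ∎

### C.2. Proof for Lemma 3.5

We construct the stream, state two auxiliary lemmas, and deduce the result from them.

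**The extended schedule.** Let the pump have ratio $\lambda$, initial clocks $n$, and matrix $A$ with spectral radius $\rho>\lambda^{1-a}$. By Dirichlet's simultaneous approximation theorem, there are infinitely many $L$ for which every nonzero eigenvalue of $A^L$ has argument in $[-\pi/3,\pi/3]$. For these $L$, we have $\operatorname{tr}A^L\ge\rho^L/2$. We can therefore fix $L$ and a pump index, renamed $1$, such that with $\Lambda=\lambda^L$,

$$\gamma:=\Lambda^{1-a}\ge8/\underline\delta,\qquad\Gamma:=\tfrac14(A^L)_{11}\ge4\gamma.\tag{3}$$

Add four indices $0,u,v_+,v_-$. For small $\kappa,\epsilon,\epsilon'>0$, consider the following schedule with ratio $\Lambda$. The index $0$ is added to every block.

1. $(\{0\},1/\kappa)$, then $(\{i\},\kappa)$ for each pump index $i$.
2. $(\{u,1\},\kappa)$.
3. The two *probes* $(\{u,v_+\},\epsilon')$ and $(\{1,v_-\},\epsilon')$.
4. $L$ copies of the pump, with lengths multiplied by $1,\lambda,\dots,\lambda^{L-1}$ respectively, and with zero lengths replaced by $\kappa$.
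5. $(\{u\},(\Lambda-1)n(1))$.
6. The *limiter* $(\{u,1\},\epsilon)$.

Coverage will fail on $v_+$ and $v_-$. The limiter is short so that $\theta(u)$ stays small enough for the blocks in steps 1, 2, 4 and 5 to act as projections.

As $\kappa,\epsilon,\epsilon'\to0$, the clock of $0$ tends to infinity and the clocks of $v_\pm$ tend to zero. The clocks of $u$ and $1$ become equal in steps 2 and 6. Every projection has a limit, and we call the sequence of limit maps the *ideal run*. Started from any $\theta$ with $\theta(u)=x$, it proceeds as follows:

- Step 1 clears coordinate $0$ and all pump coordinates.
- Step 2 gives $\theta(u)=x/2$ and $\theta(1)=-x/2$.
- Step 3 sets $\theta(v_\pm)=\mp x/2$ and changes nothing else.
- Steps 4 and 5 give $\theta(1)=-2\Gamma x$ and $\theta(u)=0$.
- Step 6 gives $\theta(u)=\Gamma x$ and $\theta(1)=-\Gamma x$.

The ideal run is thus the map $\theta\mapsto\theta(u)b$, for a vector $b$ with $b(u)=\Gamma$. Let $C_1$ be the norm of the ideal state before step 6 when $x=1$, and put $C_0=4(C_1+1)$. Note that $C_1\ge2\Gamma$ and $C_1\ge\|b\|$.

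**Order of constants.** We choose $\kappa$ small, then $\epsilon$ small, then $\epsilon'$ small, then a level $K$ large, and finally an integer $k_0$ large. Here and in Appendix C.3, $o(1)$ denotes a quantity that this choice makes as small as desired, uniformly in the cycle, the state and the scores. Constants $C$ do not depend on these five parameters, and constants $C_\kappa$ may depend on $\kappa$ only among them.

**The stream.** Let $\bar n$ be the initial clock vector of the extended schedule. In a warm-up phase, present $\{0,i\}$ for $\lceil\Lambda^{k_0}\bar n(i)\rceil$ rounds, for each $i\ne0$ in turn. Then present $\{0\}$ until its clock is $\lceil\Lambda^{k_0}\bar n(0)\rceil$. This is possible because $\bar n(0)>\sum_{i\ne0}\bar n(i)$ for small $\kappa$.

In *cycle* $k=k_0,k_0+1,\dots$, present each block $(g,\tau)$ for $\lceil\tau\Lambda^k\rceil$ rounds. Before each block of cycle $k$, the actual clocks equal $\Lambda^k$ times those of the schedule, up to $O(k)$. In particular, the stream is balanced.

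**One block.** Suppose that a pattern $g$ is presented in rounds $s,\dots,s'-1$. Put

$$y_t=\langle\theta_t,g\rangle,\qquad h_t=\sum_{i\in g}N_t(i)^{-a},\qquad w_t(i)=N_t(i)^{-a}/h_t\quad(i\in g),$$

with $w_t(i)=0$ for $i\notin g$. Then $y_{t+1}=y_t+h_te_t$ and $\theta_{t+1}-\theta_t=w_t(y_{t+1}-y_t)$. Summation by parts gives

$$\theta_{s'}=(I-w_sg^\top)\theta_s+w_{s'-1}y_{s'}-\sum_{t=s+1}^{s'-1}(w_t-w_{t-1})y_t.\tag{4}$$

In one round, a step size $N^{-a}$ shrinks by a factor of at most $1+1/N$. Therefore

$$|w_t(i)-w_{t-1}(i)|\le w_{t-1}(i)\big/\min_{l\in g}N_{t-1}(l).\tag{5}$$

We say that the block has *settled* once $y_t\in[-h_s,\nu(g)+h_s]$. Since $S_t\in[0,1]$, the sequence $y_t$ never leaves this interval after entering it. Before that, $e_t$ has constant sign and $y_t$ approaches the interval by at least $\underline\delta h_t$ per round. Thus $|y_t|\le|y_s|+2m$ throughout, and $|y_t|\le2m$ after settling.

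In each warm-up block, every $w_t(i)$ is monotone in $t$. So (4) gives $\|\theta_{s'}\|\le7\|\theta_s\|+6m$. The state after the warm-up is therefore bounded in terms of $m$ alone, and we take $K$ above this bound.

**One cycle.** Let $\theta^k$ be the state at the start of cycle $k$, and let $x_k=\theta^k(u)$. Let $\ell_k$ be the sum of $N_t(u)^{-a}$ over the limiter of cycle $k$. The ratio $\ell_k/\gamma^k$ converges to a number in $[\epsilon/C,C\epsilon]$. We take $k_0$ so large that for all $k\ge k_0$,

$$\gamma/2\le\ell_{k+1}/\ell_k\le3\gamma/2,\qquad K\le4\ell_k/\gamma.$$

A state is *$R$-bounded* if $|\theta(u)|,|\theta(v_+)|,|\theta(v_-)|\le R$ and $\|\theta\|\le C_0R$.

**Lemma C.1.** *Let $\theta^k$ be $R$-bounded, where $K\le R\le4\ell_k/\gamma$. Then, for arbitrary scores:*

*(a) In every round of the probe of $v_\pm$, we have $|y_t-\theta_t(v_\pm)\mp x_k/2|\le R/10$. In every round of the cycle, $|y_t|\le CR$.*

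*(b) The state $\theta^{k+1}$ is $\max\{R,|x_{k+1}|\}$-bounded, and $|x_{k+1}|\le2\ell_k\le4\ell_{k+1}/\gamma$.*

*(c) If $|x_k|=R$, then $\operatorname{sign}(x_k)\,x_{k+1}\ge\frac12\min\{\Gamma R,\underline\delta\ell_k\}\ge R$.*

**Lemma C.2.** *For scores as in Theorem 3.2, the event $E=\{|x_k|\le K\text{ for all }k\ge k_0\}$ has probability zero.*

We now finish the proof. By Lemma C.2, almost surely there is a first $k$ with $|x_k|>K$. By (b), applied with $R=K$ to the earlier cycles, $\theta^k$ is $|x_k|$-bounded and $|x_k|\le4\ell_k/\gamma$. By (b) and (c), these properties persist in all later cycles, and the sign of $x_k$ no longer changes. Moreover, (c) and (3) give

$$\frac{|x_{k+1}|}{\ell_{k+1}}\ge\min\Big\{\frac43\cdot\frac{|x_k|}{\ell_k},\ \frac{\underline\delta}{3\gamma}\Big\}.$$

Hence $|x_k|\ge\epsilon\gamma^k/C$ for all large $k$. On the other hand, throughout cycle $k$,

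$$|\theta_t(v_\pm)|\le\sum_{j\le N_t(v_\pm)}j^{-a}\le C(\epsilon')^{1-a}\gamma^k.$$

Since $\epsilon'$ is chosen after $\epsilon$, this is eventually at most $|x_k|/10$. By (a), we then have $|y_t\mp x_k/2|\le|x_k|/5$ in every round of $v_\pm$. The thresholds thus tend to $-\infty$ along the rounds of one of these groups, and to $+\infty$ along the rounds of the other. ∎

### C.3. Proof for Lemma C.1

Call a coordinate *regular* if it is not $v_+$ or $v_-$. We claim that after each block in steps 1–5, the regular coordinates are within $o(1)R$ of those of the ideal run started from $\theta^k$. We argue by induction over the blocks. The induction hypothesis gives $|y_t|\le CR$ throughout the next block.

**Blocks in steps 1, 2, 4 and 5.** Such a block involves only regular coordinates. It lasts between $\Lambda^k/C_\kappa$ and $C_\kappa\Lambda^k$ rounds, and $h_t\ge\Lambda^{-ka}/C_\kappa$. Since $R\le C\epsilon\gamma^k$, it settles within

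$$C_\kappa R\Lambda^{ka}\le C_\kappa\epsilon\Lambda^k$$

rounds, which is less than its duration. By (5), $\|w_t-w_{t-1}\|\le C\Lambda^{-k}$. Splitting the sum in (4) at the settling time gives

$$\|\theta_{s'}-(I-w_sg^\top)\theta_s\|\le C_\kappa(1+\epsilon R)=o(1)R.$$

The matrix $I-w_sg^\top$ is within $o(1)$ of the ideal one, so the claim is preserved.

**The probes.** In the probe of $v\in\{v_+,v_-\}$, each regular coordinate has weight at most $C(\epsilon')^a$. The sum of $1/\min_{l\in g}N_{t-1}(l)$ over the block is at most $C$. By (4) and (5), applied to initial segments of the block, each regular coordinate stays within $C(\epsilon')^aR=o(1)R$ of its initial value. This preserves the claim and proves the first assertion of (a).

In particular, $|y_t-\theta_t(v)|\le0.6R$. If $|\theta_t(v)|>0.6R+m$, then $|q_t|>1$ and $q_t$ has the sign of $\theta_t(v)$, so the update moves $\theta_t(v)$ towards zero. Otherwise $|\theta_{t+1}(v)|\le0.6R+m+1\le R$. Hence $|\theta_t(v)|$ remains at most $R$.

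**The limiter.** By the claim, this block starts with

$$\theta_s(u)=o(1)R,\qquad y_s=-2\Gamma x_k+o(1)R,\qquad\|\theta_s\|\le(C_1+1)R.$$

Thus $|y_t|\le(C_1+1)R$ throughout, which completes (a). Also $w_s(u)=1/2+o(1)$, and (5) gives $\sum_t\|w_t-w_{t-1}\|\le C\epsilon$.

By (4), each coordinate moves by at most $3(C_1+1)R$, so $\|\theta^{k+1}\|\le C_0R$. Coordinate $u$ moves by at most $\ell_k$, and $R\le\ell_k$, so $|x_{k+1}|\le2\ell_k$. This proves (b).

Now let $|x_k|=R$. If the limiter has settled by its end, then (4) gives $x_{k+1}=\Gamma x_k+o(1)R$. If not, then $e_t$ has the sign of $x_k$ in all of its rounds, and $\operatorname{sign}(x_k)x_{k+1}\ge\underline\delta\ell_k-o(1)R$. By (3) and $R\le4\ell_k/\gamma$, we have $\min\{\Gamma R,\underline\delta\ell_k\}\ge2R$. This proves (c). ∎

### C.4. Proof for Lemma C.2

We show that if $E$ had positive probability, two coupled runs could both stay bounded while their difference diverges.

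Let $B_k$ be the product of the matrices $I-w_sg^\top$ over cycle $k$. It is within $o(1)$ of the ideal run, so we may assume that

$$\|B_k\Delta-\Delta(u)b\|\le\|\Delta\|/(2C_0)\quad\text{for all }\Delta\in\mathbb R^m.\tag{6}$$

From now on, $C$ may depend on all the parameters chosen above and on the lower bound $\underline f>0$ of the score density.

By Lemma C.1(b), the states $\theta^k$ are $K$-bounded for as long as $|x_k|\le K$. Consider a cycle $k$ that starts from a $K$-bounded state. In each of its blocks, $|y_t|\le C$, the duration is $\Theta(\Lambda^k)$, and $h_t=\Theta(\Lambda^{-ka})$. Also $\|w_t-w_{t-1}\|\le C\Lambda^{-k}$, and for large $k$ the block settles within $C\Lambda^{ka}$ rounds.

**Differences grow.** Run cycle $k$ from two $K$-bounded states, using the same fresh scores. Let $\Delta_t$ be the difference of the two states, and within a block let $d_t=|\langle\Delta_t,g\rangle|$.

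If $S_t$ separates the two thresholds, then $d_{t+1}=|d_t-h_t|$. Otherwise $d_{t+1}=d_t$. Hence $z_t=(d_t-3h_s)_+$ never increases. Suppose that both runs have settled and $z_t>0$. Then separation has probability at least

$$\underline f\,(d_t-2h_s)/m=\underline f\,(z_t+h_s)/m,$$

and it reduces $z_t$ by $\min\{h_t,z_t\}$. Since $(z_t+h_s)\min\{h_t,z_t\}\ge h_tz_t$, we obtain

$$\mathbb E[z_{t+1}\mid\text{past}]\le(1-\underline fh_t/m)z_t.$$

Given the states at the start of the block, it follows that

$$\mathbb E\,d_t\le3h_s+C\exp\big(-(t-s)\Lambda^{-ka}/C\big)\,d_s.$$

Subtracting the two copies of (4) now gives

$$\mathbb E\|\Delta_{s'}-(I-w_sg^\top)\Delta_s\|\le C\big(\Lambda^{-ka}+\gamma^{-k}\|\Delta_s\|\big).$$

Write $\Delta^k$ for the difference at the start of cycle $k$. Composing over the finitely many blocks yields

$$\mathbb E\|\Delta^{k+1}-B_k\Delta^k\|\le C\big(\Lambda^{-ka}+\gamma^{-k}\|\Delta^k\|\big).$$

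Call $\Delta\ne0$ *aligned* if $\|\Delta\|\le C_0|\Delta(u)|$. Suppose that $\Delta^k$ is aligned. By (6) and Markov's inequality, $\|\Delta^{k+1}-\Delta^k(u)b\|\le|\Delta^k(u)|$ except with probability

$$C\big(\Lambda^{-ka}/|\Delta^k(u)|+\gamma^{-k}\big).\tag{7}$$

Outside this exceptional event, $|\Delta^{k+1}(u)|\ge(\Gamma-1)|\Delta^k(u)|\ge2|\Delta^k(u)|$. Also $\|\Delta^{k+1}\|\le(C_1+1)|\Delta^k(u)|$, so $\Delta^{k+1}$ is aligned.

**Creating a difference.** Suppose that $\mathbb P(E)>0$. Let $q^*\in(0,1)$ be the $(1-\delta)$-quantile of the scores, and let $\sigma=\min\{q^*,1-q^*\}/2$. Fix a large integer $r$. Let $t_k$ be the first of the last $r$ rounds of cycle $k-1$. For large $k$, these rounds lie in the limiter.

While the thresholds are bounded, $(q_t-q^*)\,\mathbb E[e_t\mid\text{past}]\le-(q_t-q^*)^2/C$. Within a block, this gives

$$\mathbb E[(q_{t+1}-q^*)^2\mid\text{past}]\le(1-h_t/C)(q_t-q^*)^2+h_t^2.$$

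Iterating over the limiter, on the event that $\theta^{k-1}$ is $K$-bounded, shows that $(q_{t_k}-q^*)\mathbf 1_E\to0$ in probability. By Lévy's zero–one law, the conditional probability of $E$ given the scores before round $t_k$ tends to $1$ on $E$. So for arbitrarily large $k$ there is a history before round $t_k$ with

$$|q_{t_k}-q^*|\le\sigma/2,\qquad\mathbb P(E\mid\text{history})\ge1-(\underline f\sigma)^r/10.$$

Continue this history in two ways. In the first run, condition the next $r$ scores to be at least $q^*+\sigma$. In the second, condition them to be at most $q^*-\sigma$. From cycle $k$ on, give both runs the same i.i.d. scores. Each conditioning event has probability at least $(\underline f\sigma)^r$. Hence both runs satisfy $E$ with probability at least $4/5$.

For large $k$, the first run misses and the second covers in all $r$ rounds. Thus $\Delta^k(i)$ is the sum of the last $r$ step sizes of group $i$ for $i\in\{0,1,u\}$, and it is zero otherwise. The clocks of $1$ and $u$ are nearly equal there, and the clock of $0$ is larger. So $\Delta^k$ is aligned, and $|\Delta^k(u)|\ge r\Lambda^{-ka}/C$.

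Summing (7) over the cycles $j\ge k$, the probability that both runs satisfy $E$ and an exceptional event occurs is at most $C(1/r+\gamma^{-k})$. This is less than $4/5$ when $r$, and then $k$, is large. With positive probability, both runs therefore satisfy $E$ while $|\Delta^j(u)|$ doubles in every cycle. But $E$ forces $|\Delta^j(u)|\le2K$, a contradiction. ∎

## D. Proof for Theorem 4.1

The update ensures that $c_t(i)\ne0$ only if $\theta_t(i)=W\operatorname{sign}c_t(i)$. Fix $\theta^*$ with $\|\theta^*\|\le W$. For group $i$, define $\psi_{i,0}=0$ and, for $n\ge1$,

$$\psi_{i,n}(\theta,c)=\frac{n^a}2(\theta-\theta^*(i))^2+c\,(\theta-\theta^*(i))+\sqrt n\Big(\cosh\frac c{\sqrt n}-1\Big).$$

All three terms are nonnegative on the states of the algorithm. Let $\Psi_t=\sum_i\psi_{i,N_{t-1}(i)}(\theta_t(i),c_t(i))$, so that $\Psi_1=0$. Let $q_t^*=\langle\theta^*,g_t\rangle/|g_t|$. The theorem follows from the next lemma, which we prove afterwards.

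**Lemma D.1.** *In every round,*

$$\Psi_{t+1}-\Psi_t\le|g_t|e_t(q_t-q_t^*)+\sum_{i\in g_t}\Big[\frac8{\sqrt{N_t(i)}}+\frac{N_t(i)^a-N_{t-1}(i)^a}2\big(\theta_t(i)-\theta^*(i)\big)^2\Big].$$

**Part (i).** Take $\theta^*=0$. By (1), each increment of $\Psi$ is at most $m(9+W^2/2)\le10W^2m$. Hence $\cosh(c_{T+1}(i)/\sqrt{N_T(i)})\le11W^2mT$, which gives

$$|c_{T+1}(i)|\le\sqrt{N_T(i)}\,\log(22W^2mT).$$

The update implies

$$\sum_{t\le T}e_tg_t(i)=\sum_{t\le T}N_t(i)^a\big(\theta_{t+1}(i)-\theta_t(i)\big)+c_{T+1}(i).$$

By (2), the sum on the right has absolute value at most $2WN_T(i)^a$. Dividing by $N_T(i)$ proves (i).

**Part (ii).** Since $-e_t$ is a subgradient of $\varphi(\cdot,S_t)$ at $q_t$,

$$e_t(q_t-q_t^*)\le\varphi(q_t^*,S_t)-\varphi(q_t,S_t).\tag{8}$$

Sum Lemma D.1 over $t$. The claim follows from (8), $\Psi_{T+1}\ge0$, $\|\theta_t-\theta^*\|\le2W$ and $\sum_{n\le N}n^{-1/2}\le2\sqrt N$.

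**Part (iii).** Uniqueness of $\theta^*$ implies that $p_i=\mathbb P(X_1\in G(i))>0$ for all $i$. We work after the almost surely finite time at which all groups have appeared. The vector

$$\vartheta_t(i)=\theta_t(i)+\sinh\Big(c_t(i)\big/\sqrt{N_{t-1}(i)+1}\Big)$$

is determined before round $t$, and $q_t=\langle\vartheta_t,g_t\rangle/|g_t|$. By Lemma D.1, (8) and $(n+1)^a-n^a\le an^{a-1}$,

$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le\Big(1+a\max_i\frac{p_i}{N_{t-1}(i)}\Big)\Psi_t+\sum_i\frac8{\sqrt{N_{t-1}(i)}}-\big(\mathcal L(\vartheta_t)-\mathcal L(\theta^*)\big).$$

Almost surely $N_t(i)=p_it+O(t^{2/3})$. Therefore $U_t=\Psi_t/t^a$ satisfies

$$\mathbb E[U_{t+1}\mid\text{past}]\le(1+\alpha_t)U_t+\beta_t-\xi_t,\qquad \xi_t=\frac{\mathcal L(\vartheta_t)-\mathcal L(\theta^*)}{(t+1)^a}.$$

Here $\alpha_t,\beta_t,\xi_t$ are nonnegative and determined by the past, and almost surely $\alpha_t=O(t^{-4/3})$ and $\beta_t=O(t^{-a-1/2})$. The theorem of Robbins & Siegmund (1971) states that, under such an inequality with $\sum\alpha_t<\infty$ and $\sum\beta_t<\infty$, almost surely $U_t$ converges and $\sum\xi_t<\infty$.

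Since $\sum t^{-a}=\infty$, we have $\mathcal L(\vartheta_t)\to\mathcal L(\theta^*)$ along a subsequence. Convexity and uniqueness give $\vartheta_t\to\theta^*$ along it. A nonzero carry forces $\|\vartheta_t\|>W$, so eventually $c_t=0$ along this subsequence. There $U_t\le\frac m2\|\theta_t-\theta^*\|^2\to0$, and hence the limit of $U_t$ is zero.

As $N_t(i)/t\to p_i>0$, it follows that $\theta_t\to\theta^*$. Finally, $\|\theta^*\|<W$ implies that $c_t=0$ for all large $t$. ∎

### D.1. Proof for Lemma D.1

Inactive groups contribute nothing. Fix $i\in g_t$, and write $n=N_t(i)$, $\theta=\theta_t(i)$, $c=c_t(i)$ and $x=|c|/\sqrt n$. We first advance the clock, and then update the state.

**Advancing the clock.** The quadratic term of $\psi$ increases by $\frac12(n^a-(n-1)^a)(\theta-\theta^*(i))^2$, and the middle term is unchanged. The function $M\mapsto M(\cosh(c/M)-1)$ is convex, with derivative $\cosh x-1-x\sinh x\le0$ at $M=\sqrt n$. Since $\sqrt n-\sqrt{n-1}\ge1/(2\sqrt n)$, the last term increases by at most

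$$\frac{\cosh x-1-x\sinh x}{2\sqrt n}.$$

This also holds for $n=1$, because then $c=0$.

**Updating the state.** For fixed $n$, the state is determined by $z=n^a\theta+c$, and the update adds $e_t$ to $z$. As a function of $z$, the potential $\psi_{i,n}$ has the continuous derivative $\theta-\theta^*(i)+\sinh(c/\sqrt n)$. Its second derivative is $n^{-a}\le n^{-1/2}$ where $|\theta|<W$, and it is $n^{-1/2}\cosh(c/\sqrt n)$ where $c\ne0$.

We have $|e_t|\le1$ and $\cosh(x+1)\le3\cosh x$. The update therefore increases the potential by at most

$$e_t\Big(\theta+\sinh\frac c{\sqrt n}-\theta^*(i)\Big)+\frac{3\cosh x}{2\sqrt n}.$$

Using $\cosh x\le1+\sinh x$, the two remainder terms add up to at most

$$\frac1{\sqrt n}\Big(2\cosh x-\frac x2\sinh x\Big)\le\frac1{\sqrt n}\Big(2+\frac{(4-x)_+\exp(x)}4\Big)\le\frac8{\sqrt n}.$$

Summing over $i\in g_t$ proves the lemma. ∎
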